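# Fenchel Duality for Nearly Convex Functions with a Common Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka extended Fenchel's duality theorem to a nearly convex $f$ and a nearly concave $g$ under relative interior conditions on both domains, the epigraph and the hypograph. For pairs with a common weight, a class containing theirs and the almost convex pairs, we need only one condition on $\operatorname{dom}f-\operatorname{dom}g$ and one on the rational convex hull of $\operatorname{epi}f-\operatorname{hyp}g$. If the difference of the domains contains the origin and has nonempty rational interior, the second condition is also necessary for strong duality under all small feasible shifts. We determine all pairs of near convexity constants for which the two conditions suffice. Two rational constants qualify exactly when their denominators are not coprime. For every pair that does not qualify we construct a Borel counterexample.

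**Key Words.** Fenchel duality, nearly convex functions, rational convex hull, duality gap.

## 1 Introduction and Preliminaries

By Fenchel's theorem (Ref. 1), a proper convex function $f$ and a proper concave function $g$ on $\mathbb R^n$ satisfy

$$\inf_{x\in\mathbb R^n}[f(x)-g(x)]=\max_{u\in\mathbb R^n}\{g^*(u)-f^*(u)\} \tag{1}$$

as soon as the relative interiors of their domains meet. Boţ, Grad and Wanka (Ref. 2, Theorem 2.1) obtained (1) for $f$ nearly convex and $g$ nearly concave, in the sense of Refs. 3–4, assuming

$$\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset,\qquad \operatorname{ri}(\operatorname{epi}f)\ne\emptyset,\qquad \operatorname{ri}(\operatorname{hyp}g)\ne\emptyset. \tag{2}$$

The result was then extended to *almost convex* functions, whose epigraph lies between a convex set and its closure (Refs. 5–6). Recent work on conjugate calculus and optimality, including versions in infinite dimensions, concerns this second notion, often under the name "nearly convex" (Refs. 7–9). In $\mathbb R^n$ the epigraph of a proper almost convex function always has relative interior points, so the last two requirements of (2) remain in force there. Borwein and Giladi (Ref. 10) prove Fenchel duality on groups, but with additive rather than linear dual variables.

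Theorem 2.1 below contains the nearly convex and almost convex versions of (1), and it applies to pairs for which all three requirements of (2) fail. It also contains a converse for shifted problems. The near convexity constants play no role under (2), but they matter once (2) is abandoned. Theorem 2.2 determines exactly which pairs of constants are allowed.

We use the notation of Refs. 1–2. For $f$, the domain, properness and the conjugate $f^*(u)=\sup_x\{u^Tx-f(x)\}$ are understood in the convex sense. For $g$ they are understood in the concave sense, with $g^*(u)=\inf_x\{u^Tx-g(x)\}$. A bar denotes the lower semicontinuous envelope, $\delta_S$ is the indicator function of $S$, and $\Pr(x,r)=x$. A maximum may equal $-\infty$.

Let $\gamma\in(0,1)$. A set $S$ is *$\gamma$-convex* if $\gamma S+(1-\gamma)S\subseteq S$. A function is $\gamma$-convex if its epigraph is, and $\gamma$-concave if its hypograph is $\gamma$-convex. *Nearly convex* and *nearly concave* mean that this holds for some $\gamma$. For a nearly convex set $S$, the closure is convex and

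$$t\operatorname{ri}S+(1-t)\operatorname{cl}S\subseteq\operatorname{ri}S\qquad(0<t\le1); \tag{3}$$

see Ref. 4 or Ref. 2, Lemma 1.2.

By induction, the smallest $\gamma$-convex set containing $X$ consists of the sums

$$\sum_{\omega\in\{0,1\}^k}\gamma^{|\omega|}(1-\gamma)^{k-|\omega|}x_\omega\qquad(k\ge1,\ x_\omega\in X), \tag{4}$$

where $|\omega|$ is the number of ones in $\omega$. For $X=\{0,1\}$ this *$\gamma$-convex hull* is

$$[\gamma]=\Big\{\sum_{j=0}^k b_j\gamma^j(1-\gamma)^{k-j}:\ k\ge1,\ b_j\in\mathbb Z,\ 0\le b_j\le\tbinom kj\Big\}. \tag{5}$$

These sets are studied in Ref. 11 and, as sets of probabilities that a biased coin can simulate, in Ref. 12. We call $\alpha,\beta\in(0,1)$ *compatible* if $[\alpha]\cap[\beta]\ne\{0,1\}$.

Let $\operatorname{conv}_{\mathbb Q}S$ and $\operatorname{aff}_{\mathbb Q}S$ be the sets of convex and of affine combinations of points of $S$ with rational coefficients. The first consists of the arithmetic means of finite families in $S$, and the second is dense in $\operatorname{aff}S$. The *rational interior* $\operatorname{ri}_{\mathbb Q}S$ is the interior of $\operatorname{conv}_{\mathbb Q}S$ relative to $\operatorname{aff}_{\mathbb Q}S$, in the Euclidean topology. It contains $\operatorname{ri}S$ and can be much larger: $\operatorname{ri}_{\mathbb Q}\mathbb Q^n=\mathbb Q^n$.

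One more notion lets us treat near and almost convexity together. We call $\gamma\in(0,1)$ a *weight* of a nonempty set $S$ if some dense subset $P\subseteq S$ satisfies

$$\gamma P+(1-\gamma)S\subseteq P,\qquad (1-\gamma)P+\gamma S\subseteq P. \tag{6}$$

Such a $P$ is called a *$\gamma$-carrier* of $S$. It is $\gamma$-convex, so $\operatorname{cl}S$ is convex. A *common weight* of $f$ and $g$ is a weight of both $\operatorname{epi}f$ and $\operatorname{hyp}g$.

Products, linear images and rational convex hulls of $\gamma$-carriers are $\gamma$-carriers of the corresponding sets. For the hulls this follows from $\operatorname{conv}_{\mathbb Q}(X+Y)=\operatorname{conv}_{\mathbb Q}X+\operatorname{conv}_{\mathbb Q}Y$.

**Lemma 1.1.** Let $P$ be $\gamma$-convex and let $z$ be the mean of $x_1,\dots,x_N\in P$.

(a) With $\theta=N\gamma(1-\gamma)^{N-1}\in(0,1)$, one has $(1-\theta)x+\theta z\in P$ for all $x\in P$.

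(b) For every open set $U\ni z$, one has $z\in\operatorname{conv}_{\mathbb Q}(P\cap U)$.

**Proof.** (a) In (4) take $k=N$. Assign $x_1,\dots,x_N$ to the $N$ words with $|\omega|=1$, and $x$ to all other words.

(b) Read the indices of the $x_i$ modulo $N$. Fix $k$ and, for each $j$, list the words with $|\omega|=j$. For $i=1,\dots,N$, let $z_i\in P$ be the sum (4) obtained by assigning $x_{i+l}$ to the $l$-th word of each list. The mean of the $z_i$ is $z$. Any $N$ consecutive vectors $x_{i+l}-z$ add up to zero, so

$$\|z_i-z\|\le N\max_l\|x_l-z\|\,(k+1)\max\{\gamma,1-\gamma\}^k.$$

Hence all $z_i$ lie in $U$ when $k$ is large. $\square$

The next lemma is a version, for nonconvex domains, of Kuhn's theorem that $\gamma$-convex functions are midconvex (Refs. 13–14). The cancellation in its proof also appears in Ref. 14 and in Ref. 10, Proposition 2.6.

**Lemma 1.2.** Let $P$ be a $\gamma$-carrier of $S\subseteq\mathbb R^n\times\mathbb R$, and put $p(y)=\inf\{r:(y,r)\in S\}$. If $y\in\Pr(S)$ and $(y,t)\in\operatorname{conv}_{\mathbb Q}P$, then $p(y)\le t$.

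**Proof.** We may assume that $p(y)$ is finite. Write $(y,t)$ as the mean of $N$ points of $P$. For $(y,r)\in S$, the set $P\cup\{(y,r)\}$ is $\gamma$-convex by (6). Lemma 1.1(a) gives $p(y)\le(1-\theta)r+\theta t$, with $\theta$ independent of $r$. Take the infimum over $r$ and cancel $(1-\theta)p(y)$. $\square$

**Lemma 1.3.** Let $f$ be proper. A number $\gamma\in(0,1)$ is a weight of $\operatorname{epi}f$ in each of the following cases:

(a) $f$ is $\alpha$-convex and $\gamma\in[\alpha]$;

(b) $f$ is almost convex;

(c) $f$ is nearly convex, $\operatorname{ri}(\operatorname{dom}f)\ne\emptyset$ and $\gamma$ is rational.

**Proof.** In case (a), $\operatorname{epi}f$ is $\gamma$-convex by (4), so it is its own carrier. In case (b), take $P=\operatorname{ri}(\operatorname{cl}(\operatorname{epi}f))\subseteq\operatorname{epi}f$ and use (3).

In case (c), let $P=\{(x,r)\in\operatorname{epi}f:x\in\operatorname{ri}(\operatorname{dom}f)\}$. Take $e\in P$, $e'\in\operatorname{epi}f$ and a rational $t\in(0,1)$, and put $(y,r)=te+(1-t)e'$. By (3), $y\in\operatorname{ri}(\operatorname{dom}f)$. Lemma 1.2, applied with the near convexity constant of $f$ and with $\operatorname{epi}f$ as its own carrier, gives $f(y)\le r$. Thus $(y,r)\in P$. This proves (6), and letting $t\to0$ proves density. $\square$

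The same statements hold for hypographs, by reflection. The following lemma plays the role of the Bernstein–Doetsch theorem (see Ref. 15).

**Lemma 1.4.** If $P$ is a $\gamma$-carrier of $S$ and $\operatorname{ri}_{\mathbb Q}S\ne\emptyset$, then

$$\operatorname{aff}_{\mathbb Q}S\cap\operatorname{ri}(\operatorname{cl}S)\subseteq\operatorname{conv}_{\mathbb Q}P.$$

**Proof.** Replace $S$ and $P$ by their rational convex hulls. This leaves $\operatorname{cl}S$, $\operatorname{aff}_{\mathbb Q}S$ and $\operatorname{ri}_{\mathbb Q}S$ unchanged. Fix $w\in\operatorname{ri}_{\mathbb Q}S$ and put $H=\operatorname{aff}_{\mathbb Q}S-w$.

For fixed $x\in P$, the vectors $s-x$ with $s\in S$ span $H$ over $\mathbb Q$, and $\gamma(s-x)\in P-x\subseteq H$. So $H$ is a module over the ring $\mathbb Z[\gamma]$.

For $k\ge1$ put
$$\lambda=\gamma^k,\qquad \mu=(1-\gamma^k)(1-\gamma)^k,\qquad \kappa=1-\lambda-\mu>0.$$
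Iterating (6) gives $tS+(1-t)P\subseteq P$ for $t=(1-\gamma)^k$ and for $t=\gamma^k$. Applying these two inclusions in turn yields

$$\lambda S+\mu S+\kappa P\subseteq P. \tag{7}$$

Since $1-\mu\in\gamma\mathbb Z[\gamma]$, the number $(1-\mu)^k$ lies both in $\lambda\mathbb Z[\gamma]$ and in $1+\mu\mathbb Z[\gamma]$. Hence $a\lambda+b\mu=1$ for some $a,b\in\mathbb Z[\gamma]$.

Let $y\in\operatorname{aff}_{\mathbb Q}S\cap\operatorname{ri}(\operatorname{cl}S)$. As $\kappa\to1$ for $k\to\infty$, we can fix $k$, and with it $a$ and $b$, so that $z=w+(y-w)/\kappa\in\operatorname{cl}S$. For $x\in P$ put

$$h=\kappa(z-x)=(y-w)-\kappa(x-w)\in H.$$

If $x$ is close enough to $z$, then $w+ah$ and $w+bh$ belong to $S$. By (7),

$$y=\lambda(w+ah)+\mu(w+bh)+\kappa x\in P.\qquad\square$$

**Theorem 1.1.** Let $E\subseteq\mathbb R^n\times\mathbb R$ have a weight and satisfy $E+(\{0\}\times[0,\infty))=E$. Put $D=\Pr(E)$ and $p(y)=\inf\{r:(y,r)\in E\}$. Then:

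(a) $\bar p$ is convex and $\operatorname{ri}(\operatorname{dom}\bar p)=\operatorname{ri}(\operatorname{cl}D)$;

(b) if $\operatorname{ri}_{\mathbb Q}E\ne\emptyset$, then $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$ and $p=\bar p$ on $D\cap\operatorname{ri}(\operatorname{cl}D)$;

(c) if $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$ and $p$ is bounded above on $D\cap U$ for an open set $U$ meeting $D$, then $\operatorname{ri}_{\mathbb Q}E\ne\emptyset$.

**Proof.** Let $P$ be a carrier of $E$. Because $E$ contains vertical half-lines,

$$\operatorname{aff}_{\mathbb Q}E=\operatorname{aff}_{\mathbb Q}D\times\mathbb R. \tag{8}$$

(a) The set $\operatorname{epi}\bar p=\operatorname{cl}E$ is convex, and $D\subseteq\operatorname{dom}\bar p\subseteq\operatorname{cl}D$.

(b) By (8), $\Pr(\operatorname{ri}_{\mathbb Q}E)\subseteq\operatorname{ri}_{\mathbb Q}D$. Let $y\in D\cap\operatorname{ri}(\operatorname{cl}D)$ and let $t>\bar p(y)$ be real. By (a) and Ref. 1, Lemma 7.3, $(y,t)\in\operatorname{ri}(\operatorname{cl}E)$. By (8) and Lemma 1.4, $(y,t)\in\operatorname{conv}_{\mathbb Q}P$. Lemma 1.2 gives $p(y)\le t$, so $p(y)=\bar p(y)$.

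(c) Let $p<c$ on $D\cap U$, with $c$ real. The set $V=U\cap\operatorname{aff}_{\mathbb Q}D\cap\operatorname{ri}(\operatorname{cl}D)$ is nonempty and open in $\operatorname{aff}_{\mathbb Q}D$. Since $\Pr(P)$ is a carrier of $D$, Lemma 1.4 gives $V\subseteq\operatorname{conv}_{\mathbb Q}\Pr(P)$. Lemma 1.1(b) then gives $V\subseteq\operatorname{conv}_{\mathbb Q}(D\cap U)$. Therefore $V\times(c,\infty)\subseteq\operatorname{conv}_{\mathbb Q}E$, and (8) completes the proof. $\square$

## 2 Extension of the Duality Theorem and Its Limits

For proper $f$ and $g$ on $\mathbb R^n$ put

$$D=\operatorname{dom}f-\operatorname{dom}g,\qquad E=\operatorname{epi}f-\operatorname{hyp}g.$$

When $g$ is shifted by $y\in\mathbb R^n$, the primal and dual values become

$$p(y)=\inf_x[f(x)-g(x-y)],\qquad d(y)=\sup_u\{g^*(u)-f^*(u)+u^Ty\}.$$

The shifted problem is feasible exactly when $y\in D$. *Strong duality at $y$* means that $p(y)=d(y)$ and the supremum is attained. At $y=0$ this is (1).

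**Theorem 2.1.** Let $f$ and $g$ be proper and have a common weight. If

(i) $0\in D\cap\operatorname{ri}(\operatorname{cl}D)$,

(ii) $\operatorname{ri}_{\mathbb Q}E\ne\emptyset$,

then (1) holds.

Moreover, (ii) implies $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$. Whenever $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$, condition (ii) is equivalent to each of the following:

(ii′) strong duality holds at every $y\in D\cap\operatorname{ri}(\operatorname{cl}D)$;

(ii″) $p\le d+c$ on $D\cap U$, for some $c\in\mathbb R$ and some open set $U$ meeting $D$.

**Proof.** The set $E$ is a linear image of $\operatorname{epi}f\times\operatorname{hyp}g$, so it has a weight. It is stable under upward translation, $\Pr(E)=D$, and $p(y)=\inf\{r:(y,r)\in E\}$. Thus Theorem 1.1 applies. Also

$$p^*(u)=\sup_{x,z}\{u^T(x-z)-f(x)+g(z)\}=f^*(u)-g^*(u),$$

so $d=p^{**}$.

Assume (ii) and let $y\in D\cap\operatorname{ri}(\operatorname{cl}D)$. By Theorem 1.1, $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$, $p(y)=\bar p(y)$ and $y\in\operatorname{ri}(\operatorname{dom}\bar p)$. If $p(y)=-\infty$, then $p^*\equiv+\infty$ and every $u$ attains $d(y)=-\infty$. Otherwise $\bar p$ is proper and has a subgradient $u$ at $y$ (Ref. 1, Theorems 7.2 and 23.4). Since $(\bar p)^*=p^*$,

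$$p(y)=u^Ty-p^*(u)\le d(y)\le p(y).$$

This proves (ii′), and hence (1) under (i).

If (ii′) holds, so does (ii″), with $c=0$ and any open $U$ such that $U\cap\operatorname{aff}D=\operatorname{ri}(\operatorname{cl}D)$.

Finally assume (ii″) and $\operatorname{ri}_{\mathbb Q}D\ne\emptyset$. Choose $y_0\in U\cap\operatorname{ri}(\operatorname{cl}D)$. Since $\operatorname{ri}(\operatorname{cl}D)=\operatorname{ri}(\operatorname{conv}D)$, some neighborhood of $y_0$ in $\operatorname{aff}D$ lies in the convex hull of finitely many points $y_i\in D$. On this hull the convex function $d$ is at most $\max_i p(y_i)<+\infty$. So $p$ is bounded above on $D\cap U'$ for a small open ball $U'\subseteq U$ around $y_0$. This ball meets $D$, and Theorem 1.1(c) gives (ii). $\square$

**Remark 2.1.** By Lemma 1.3, a proper $\alpha$-convex $f$ and a proper $\beta$-concave $g$ have a common weight in each of these cases:

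- $\alpha$ and $\beta$ are compatible, for instance equal;
- both domains have nonempty relative interior, with $\alpha$ and $\beta$ arbitrary;
- one domain has nonempty relative interior and the constant of the other function is rational.

There is also a common weight when one of the proper functions $f,-g$ is almost convex and the other is almost convex or nearly convex.

For arbitrary sets, $\operatorname{ri}X-\operatorname{ri}Y\subseteq\operatorname{ri}(X-Y)$. Hence (2) implies $0\in\operatorname{ri}D$ and $\operatorname{ri}E\ne\emptyset$, and therefore (i) and (ii). So Theorem 2.1 contains the main theorem of Ref. 2, with arbitrary constants, and its almost convex version in Ref. 5.

**Remark 2.2.** Let $f$ be nearly convex and $g$ nearly concave, both proper, and keep only the first requirement of (2). By Theorem 2.1, (ii) is then necessary and sufficient for strong duality at all feasible shifts near $0$. It is not necessary for the single equality (1). For a discontinuous additive $\psi:\mathbb R\to\mathbb R$, the pair $f=|\psi|$, $g=-|\psi|$ has $p=|\psi|$ and $d=0$.

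The next result gives ways to verify (ii). Parts (a) and (b) use the classical arguments for automatic continuity of midconvex functions (see Ref. 15). Measure and category are taken in $\operatorname{aff}D$, a one-point space having measure one.

**Proposition 2.1.** For proper $f$ and $g$, each of the following implies (ii):

(a) $p$ is bounded above on a set $T\subseteq D$ that is measurable with positive measure, or is nonmeager with the Baire property;

(b) $f$ and $g$ are Borel functions and $D$ is not null or not meager;

(c) $D\subseteq\mathbb Q^n$.

**Proof.** (a) For large $c$, the set $W=T\times(c,\infty)$ lies in $E$. In $\operatorname{aff}E=\operatorname{aff}D\times\mathbb R$ it has positive measure, or is nonmeager with the Baire property. By the theorems of Steinhaus and Piccard (Ref. 15), $\frac12(W+W)$ has interior points in $\operatorname{aff}E$. This set lies in $\operatorname{conv}_{\mathbb Q}E$.

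(b) The set $\{p<k\}$ is the image of the Borel set $\{(x,z):f(x)-g(z)<k\}$ under subtraction. It is therefore analytic, hence measurable with the Baire property (Ref. 16). These sets, for $k\in\mathbb N$, cover $D$, so one of them satisfies (a).

(c) Choose an affine basis $y_0,\dots,y_k\in D$ of $\operatorname{aff}D$ and a real $c>\max_i p(y_i)$. Every point of $\operatorname{aff}_{\mathbb Q}D$ has rational barycentric coordinates in this basis. Hence $\operatorname{conv}_{\mathbb Q}E$ contains

$$\big(\operatorname{aff}_{\mathbb Q}D\cap\operatorname{ri}(\operatorname{conv}\{y_0,\dots,y_k\})\big)\times(c,\infty).$$

This set is nonempty and open in $\operatorname{aff}_{\mathbb Q}E=\operatorname{aff}_{\mathbb Q}D\times\mathbb R$. $\square$

**Corollary 2.1.** Let $f$ be proper and $\alpha$-convex and let $g$ be proper and $\beta$-concave, with $\alpha$ and $\beta$ compatible. Then (1) holds if both functions are Borel and $0\in\operatorname{ri}D$. It also holds if both domains lie in $\mathbb Q^n$ and (i) is satisfied.

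**Example 2.1.** Let $K=\mathbb Q(\sqrt2)$ and put $\psi(r+s\sqrt2)=r$ for $r,s\in\mathbb Q$. Take any convex $F:\mathbb R^2\to\mathbb R$ and any concave $G:\mathbb R^2\to\mathbb R$, and define

$$f(x)=\begin{cases}F(x)+\psi(x_2)^2,&x_2\in K,\\+\infty,&\text{otherwise,}\end{cases}\qquad g(x)=\begin{cases}G(x)-\psi(x_1)^2,&x_1\in K,\\-\infty,&\text{otherwise.}\end{cases}$$

The functions $f$ and $-g$ are Borel and $\frac12$-convex, and $D=\mathbb R^2$. So (1) holds by Corollary 2.1. However, both domains, $\operatorname{epi}f$ and $\operatorname{hyp}g$ have empty relative interior. All three requirements of (2) fail, and neither $f$ nor $-g$ is almost convex.

Remark 2.1 of Ref. 2 observes that the two constants need not agree under (2). Under our weaker conditions, compatibility is exactly the relation they must satisfy.

**Theorem 2.2.** For $\alpha,\beta\in(0,1)$ and $n\ge1$, the following are equivalent:

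(a) $\alpha$ and $\beta$ are compatible;

(b) (1) holds for all proper $\alpha$-convex $f$ and proper $\beta$-concave $g$ on $\mathbb R^n$ that satisfy (i) and (ii);

(c) (1) holds for all proper Borel $\alpha$-convex $f$ and proper Borel $\beta$-concave $g$ on $\mathbb R^n$ with $D=\mathbb R^n$.

Moreover, suppose that $\alpha$ and $\beta$ are not compatible, and let $q:\mathbb R^n\to[0,\infty)$ be any function vanishing outside a meager set. Then there are a proper $\alpha$-convex $f$ and a proper $\beta$-concave $g$ with $p=q$ and $d=0$.

The proof uses the following lemma. The idea of making each summand constant on a separate piece comes from the constructions of Haight and Ruzsa of sets with many differences and few sums (Refs. 17–18). Here it is combined with Baire's theorem.

**Lemma 2.1.** Let $\Lambda\subseteq\mathbb R$ be countable and let $M\subseteq\mathbb R^n$ be meager. There are a $\sigma$-compact metric space $C$ and continuous maps $a,\zeta:C\to\mathbb R^n$, with $\zeta$ onto, such that

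$$\sum_{i=1}^k\big(\nu_i a(c_i)+\mu_i\zeta(c_i)\big)\notin M \tag{9}$$

for all $k\ge1$, all distinct $c_1,\dots,c_k\in C$, and all $\nu_i\in\Lambda\setminus\{0\}$, $\mu_i\in\Lambda$.

**Proof.** Let $C$ be the topological sum of countably many Cantor sets. Every nonempty compact metric space is a continuous image of the Cantor set (Ref. 16), so there is a continuous $\zeta$ mapping the $j$-th copy onto the closed ball of radius $j$ about $0$. Cover $M$ by closed nowhere dense sets $M_l$, $l\in\mathbb N$. Let $\mathcal X$ be the Banach space of bounded continuous maps $C\to\mathbb R^n$.

Fix $l$, $k$, coefficients $\nu_i,\mu_i$ as above, and disjoint nonempty compact open sets $C_1,\dots,C_k\subseteq C$. Let $\mathcal O$ be the set of $a\in\mathcal X$ for which the sum in (9) avoids $M_l$ whenever $c_i\in C_i$ for all $i$. By compactness, $\mathcal O$ is open.

To see that $\mathcal O$ is dense, let $a\in\mathcal X$. Approximate $\nu_i a+\mu_i\zeta$ uniformly on $C_i$ by a locally constant map $h_i$. The set $\sum_i h_i(C_i)$ is finite. Since finitely many translates of $M_l$ have a nowhere dense union, adding an arbitrarily small constant vector to $h_1$ makes this set disjoint from $M_l$. Define

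$$a'=(h_i-\mu_i\zeta)/\nu_i\ \text{ on }C_i,\qquad a'=a\ \text{ elsewhere.}$$

Then $a'\in\mathcal O$, and $a'$ is as close to $a$ as we wish.

The space $C$ has only countably many compact open subsets, so there are countably many sets $\mathcal O$. By Baire's theorem some $a$ belongs to all of them. Distinct points of $C$ have disjoint compact open neighborhoods, so this $a$ satisfies (9). $\square$

**Proof of Theorem 2.2.** Theorem 2.1 and Remark 2.1 give (a)⇒(b). Proposition 2.1(b) gives (b)⇒(c).

Now let $[\alpha]\cap[\beta]=\{0,1\}$ and let $q$ be as stated. Apply Lemma 2.1 with $\Lambda=\mathbb Z[\alpha,\beta]$ and $M=\{q>0\}$. Let $S$ be the $\alpha$-convex hull of

$$S_0=\{(a(c),q(\zeta(c))):c\in C\},$$

and let $B$ be the $\beta$-convex hull of $\{a(c)-\zeta(c):c\in C\}$. Put

$$f(x)=\inf\{r:(x,r)\in S\},\qquad g=-\delta_B.$$

Then $f$ is nonnegative, proper and $\alpha$-convex, $g$ is proper and $\beta$-concave, and

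$$p(y)=\inf\{r:(x,r)\in S,\ x-y\in B\}.$$

Choosing $c$ with $\zeta(c)=y$ and $x=a(c)$ shows that $0\le p(y)\le q(y)$. In particular $D=\mathbb R^n$, and $p=q$ outside $M$.

Let $y\in M$, $(x,r)\in S$ and $x-y\in B$. Expand $(x,r)$ and $x-y$ as in (4) and collect the terms that come from the same point of $C$. We obtain distinct $c_1,\dots,c_k$ such that

$$(x,r)=\sum_i\lambda_i\big(a(c_i),q(\zeta(c_i))\big),\qquad x-y=\sum_i\mu_i\big(a(c_i)-\zeta(c_i)\big).$$

Here $\lambda_i\in[\alpha]$, $\mu_i\in[\beta]$, $(\lambda_i,\mu_i)\ne(0,0)$ and $\sum_i\lambda_i=\sum_i\mu_i=1$. Subtraction gives

$$y=\sum_i\big((\lambda_i-\mu_i)a(c_i)+\mu_i\zeta(c_i)\big).$$

Since $y\in M$, (9) forces $\lambda_i=\mu_i$ for some $i$. This common value is a nonzero element of $[\alpha]\cap[\beta]$, so it is $1$. Hence $k=1$, $y=\zeta(c_1)$ and $r=q(y)$.

We have shown that $p=q$ everywhere. As $q$ is nonnegative and vanishes on a dense set, $d=q^{**}=0$. This proves the last assertion of the theorem.

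Finally take $q(0)=1$ and $q=0$ elsewhere. The closed set $\zeta^{-1}(0)$ and its complement are $\sigma$-compact, so $S_0$ is $\sigma$-compact. By (4), so are $S$ and $B$, and therefore so is every set $\{f<t\}$. Thus $f$ and $g$ are Borel and $D=\mathbb R^n$, while $p(0)=1$ and $d(0)=0$. So (c) fails when (a) fails. $\square$

For algebraic constants, compatibility has an arithmetic description. Let $\Sigma_\alpha$ be the finite set of field embeddings $\sigma:\mathbb Q(\alpha)\to\mathbb R$ with $0<\sigma(\alpha)<1$.

**Proposition 2.2.** Algebraic numbers $\alpha,\beta\in(0,1)$ are compatible if and only if some nonzero $\xi\in\mathbb Z[\alpha]\cap\mathbb Z[\beta]$ satisfies $|\sigma(\xi)|<1$ for all $\sigma\in\Sigma_\alpha\cup\Sigma_\beta$. In particular, two rational constants are compatible if and only if their reduced denominators are not coprime.

**Proof.** If $\xi\in[\alpha]\cap[\beta]\cap(0,1)$, its coefficients in (5) are neither all zero nor all maximal. Hence $0<\sigma(\xi)<1$ for every $\sigma\in\Sigma_\alpha\cup\Sigma_\beta$.

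Conversely, let $\xi$ be as stated. Since $\alpha(1-\alpha)$ and $\beta(1-\beta)$ are nonzero algebraic numbers, some positive integer $N$ lies in both $\alpha(1-\alpha)\mathbb Z[\alpha]$ and $\beta(1-\beta)\mathbb Z[\beta]$. For a large integer $r$, the number $\gamma=N\xi^{2r}$ satisfies $0<\sigma(\gamma)<1$ for all $\sigma\in\Sigma_\alpha\cup\Sigma_\beta$, and in particular $0<\gamma<1$. By symmetry it suffices to prove $\gamma\in[\alpha]$.

Write $\gamma=X(\alpha)$ with $X\in t(1-t)\mathbb Z[t]$. Let $m\in\mathbb Z[t]$ be irreducible, of degree $s$, with $m(\alpha)=0$. Then $m(0)$ and $m(1)$ are nonzero integers. The roots of $m$ in $[0,1]$ are the numbers $\sigma(\alpha)$ with $\sigma\in\Sigma_\alpha$. Choose $\varepsilon>0$ so that $3\varepsilon<X<1-3\varepsilon$ at these roots.

Let $X_0$ be the truncation of $X$ to the range $[3\varepsilon,1-3\varepsilon]$. The function $(X_0-X)/m$ vanishes near the roots, so it extends continuously to $[0,1]$. By Weierstrass' theorem there is a real polynomial $R$ such that $F=X+mR$ satisfies $\varepsilon<F<1-\varepsilon$ on $[0,1]$.

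By the *coefficients of order $k$* of a polynomial of degree at most $k$ we mean its coordinates in the basis $t^j(1-t)^{k-j}$, $0\le j\le k$. They are integers exactly when the polynomial lies in $\mathbb Z[t]$. By Pólya's theorem (Ref. 19), a polynomial positive on $[0,1]$ has positive coefficients of every sufficiently large order. Applying this to $F-\varepsilon$ and $1-\varepsilon-F$, we find for all large $k$ that the coefficients $F_j$ of order $k$ satisfy

$$\varepsilon\tbinom kj\le F_j\le(1-\varepsilon)\tbinom kj.$$

The first and last coefficients of order $k-s$ of $R$ are $F(0)/m(0)$ and $F(1)/m(1)$, both of modulus less than $1$. Replace these two by $0$ and round the others to the nearest integer. Call the resulting polynomial $R'$.

The polynomial $X+mR'$ has integer coefficients $b_j$ of order $k$, with $b_0=b_k=0$ and $|b_j-F_j|\le L$. Here $L$ is the sum of the moduli of the coefficients of order $s$ of $m$, which does not depend on $k$. Take $k\ge L/\varepsilon$. Since $\binom kj\ge k$ for $0<j<k$, we get $0\le b_j\le\binom kj$ for all $j$. Evaluation at $\alpha$ gives $\gamma\in[\alpha]$.

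For rational constants with reduced denominators $l$ and $l'$, one has $\mathbb Z[\alpha]\cap\mathbb Z[\beta]=\mathbb Z[1/\gcd(l,l')]$. This gives the last assertion. $\square$

Thus (i) and (ii) imply (1) for the constants $\frac14$ and $\frac16$. For $\frac12$ and $\frac13$ there are Borel functions on the real line with strong duality at every shift except $0$.

By Remark 2.1, incompatible constants do no harm when both domains have relative interior points. The next example shows that one such domain is not enough.

**Example 2.2.** Let $K$ and $\psi$ be as in Example 2.1. Write $\mathbb R=K\oplus V$ as a vector space over $K$, and extend $\psi$ additively by $\psi=0$ on $V$. The function $f=|\psi-\frac12|$ is finite and $\frac12$-convex. With $B=\mathbb Z[\sqrt2]+V$, the function $g=-\delta_B$ is $(\sqrt2-1)$-concave. Since $\psi(B)=\mathbb Z$,

$$p(y)=\operatorname{dist}\big(\psi(y)-\tfrac12,\mathbb Z\big)\le\tfrac12\qquad(y\in\mathbb R).$$

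So (i) and (ii) hold. But $p$ vanishes on the dense set $\frac12+B$, and hence $d(0)=0<\frac12=p(0)$.

We close with the version for a linear mapping. By the argument of Remark 2.1, it contains Theorem 2.2 of Ref. 2.

**Theorem 2.3.** Let $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$ be proper and have a common weight, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. Put

$$D_A=A(\operatorname{dom}f)-\operatorname{dom}g,\qquad E_A=\{(Ax,r):(x,r)\in\operatorname{epi}f\}-\operatorname{hyp}g.$$

If $0\in D_A\cap\operatorname{ri}(\operatorname{cl}D_A)$ and $\operatorname{ri}_{\mathbb Q}E_A\ne\emptyset$, then

$$\inf_{x\in\mathbb R^n}[f(x)-g(Ax)]=\max_{v\in\mathbb R^m}\{g^*(v)-f^*(A^*v)\}.$$

**Proof.** The set $E_A$ is a linear image of $\operatorname{epi}f\times\operatorname{hyp}g$ and is stable under upward translation. So Theorem 1.1 applies to it, with projection $D_A$ and with $p(y)=\inf_x[f(x)-g(Ax-y)]$. Here $p^*(v)=f^*(A^*v)-g^*(v)$. The proof of (ii)⇒(ii′) in Theorem 2.1, taken at $y=0$, gives the assertion. $\square$
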